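# The memory–copy tradeoff in tomography of fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

## Abstract

How many preparations of a fermionic Gaussian state can a learner save by keeping $q$ qubits coherent from one preparation to the next? We show that learning every mixed Gaussian state on $m$ modes to trace-norm error $\varepsilon$, with probability at least $2/3$, takes

$$\tilde\Theta\!\left(\frac{m^4}{(m+q)\,\varepsilon^2}+\frac{m^2}{\varepsilon^2}\right)$$

copies. This holds for every $q$ and every $\varepsilon$ below a universal constant, with the tilde hiding powers of $\log(m/\varepsilon)$. The memory may remain coherent throughout the experiment, and classical memory and adaptivity are free. In particular, $m/\log^3(8m/\varepsilon)$ qubits improve the cubic single-copy rate by at most a constant factor. The lower bound follows from a Fisher information budget in which the memory and the number of modes enter additively. The matching protocol couples each copy weakly to a bank of pointers. It needs no gap from purity, and it also learns the Gaussian state with the same covariance as an arbitrary parity-even input. We count copies and stored qubits, not gates.

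## 1 Introduction

A fermionic Gaussian state on $m$ modes has about $m^2$ parameters. It can be learned from about $m^2$ copies by a joint measurement, but it takes about $m^3$ copies when nothing quantum survives between preparations. An experiment with a small quantum processor lies between these models. It receives copies in sequence and can let each of them interact with a register that it keeps.

Such a register is difficult to analyze because it need not hold any particular copy. It can collect a weak signal from all of them, while parts of it are measured and reused. Even one persistent qubit can produce a measurement entangled across the whole sample. Thus the number of jointly measured copies is not bounded, and the Fisher information no longer splits into single-copy contributions.

Bittel, Mele, Eisert and Leone learned mixed Gaussian states from $\tilde O(m^4/\varepsilon^2)$ single copies [2]. Chen and coauthors found the collective rate $\Theta(m^2/\varepsilon^2)$ [3], and Rubin proved the single-copy lower bound $\Omega(m^3/\varepsilon^2)$ [4]. Zhang matched it up to logarithms, uniformly in the spectrum, and extended the protocol to non-Gaussian inputs [1]. For Gaussian inputs, Rubin obtained the upper bound without logarithms [6, Theorem 2.2]. Joint measurements on blocks of $k\le m$ copies save a factor of order $k$ at a fixed distance from purity [6, Theorem 2.3], but at most order $\sqrt k$ on the full class [5, Theorem 5.5]. These single-copy and block lower bounds assume that no quantum register passes between measurements.

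We determine how far the rate of [1] can be improved when that assumption is dropped. Up to logarithms, memory is useless until it is as large as one copy. Beyond that point, the number of copies falls in inverse proportion to the memory until it reaches the collective rate.

The lower bound uses a capacity attached to the likelihood functions of a protocol. Cutting the protocol in half and resetting its memory costs only $q$ bits of capacity. An approximate multiplication rule for Gaussian states then lets us halve the capacity by changing its scale. Alternating these operations bounds the Fisher trace of $N$ copies by $O(N(m+q\log^3 2N))$. For the upper bound, we retain the decreasing scales and Fisher projection of [1]. We replace its commuting measurements by a joint measurement of about $q$ correlations, and prove that its noise is small on nearly pure modes.

Lower bounds with limited quantum memory go back to Chen, Cotler, Huang and Li [7]. Persistent memory is treated in [8, 9] for estimating lists of expectation values, including fermionic correlators. Blume-Kohout, Croke and Zwolak observed that a sequential Schur transform permits tomography of a $d$-dimensional state with $O(d^2\log N)$ stored qubits [10].

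Several of our tools have precedents. The passage from a Fisher budget to a tomography bound follows [4], and classical budgets under communication constraints appear in [11]. Our capacity is a variant of Shtarkov's sum of maximal likelihoods [12]. Joint measurement by pointers is due to Arthurs and Kelly [13], and related readouts of many expectation values appear in [14, 15]. The contributions here are the additive budget and its recursive proof, the relative-error analysis of the pointers, and the resulting tradeoff at every memory size.

## 2 Model and result

We use the conventions of [1]. For annihilation operators $a_1,\dots,a_m$, put $x=(a_1,\dots,a_m,a_1^\dagger,\dots,a_m^\dagger)$. The covariance $R_{ij}=\langle x_i^\dagger x_j\rangle$ has the form

$$R=\begin{pmatrix}C&F\\F^\dagger&I-C^T\end{pmatrix},\qquad C=C^\dagger,\quad F=-F^T. \tag{1}$$

We call $C_{ij}=\langle a_i^\dagger a_j\rangle$ the one-particle matrix. A matrix of the form (1) is *physical* if $0\le R\le I$. It then determines a unique even Gaussian state $\rho_R$. In suitable canonical modes, $F=0$ and $C$ is diagonal with entries in $[0,1/2]$.

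The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The symbol $\lesssim$ hides a universal constant, and $\log$ is the natural logarithm.

A *$q$-qubit protocol* has a register of dimension $2^q$, initially independent of the input. At each step it receives one copy and applies an arbitrary quantum instrument from the register and that copy to the register. The instrument may depend on all earlier classical outcomes. Fresh ancillas, randomness and a final measurement of the register are included in these instruments. The output is a function of the classical transcript.

Let $N(m,q,\varepsilon)$ be the least worst-case number of copies with which a $q$-qubit protocol learns every $m$-mode Gaussian state to trace-norm error $\varepsilon$, with probability at least $2/3$. The output is a classical description of a state, which need not be Gaussian.

**Theorem 1.** *There is a universal $\varepsilon_0>0$ such that, for all integers $m\ge1$ and $q\ge0$ and all $0<\varepsilon\le\varepsilon_0$,*

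$$\frac{m^2}{\varepsilon^2}\left(1+\frac{m^2}{m+qL^3}\right)\;\lesssim\;N(m,q,\varepsilon)\;\lesssim\;L^5\,\frac{m^2}{\varepsilon^2}\left(1+\frac{m^2}{m+q}\right), \tag{2}$$

*where $L=\log(8m/\varepsilon)$. The upper bound holds for all $0<\varepsilon\le1$, with a physical covariance as output.*

For $m\ge17$, a protocol without memory uses $O(m^3/\varepsilon^2)$ copies [6, Theorem 2.2]. For such $m$ and $\varepsilon\le\varepsilon_0$, we therefore have $N(m,q,\varepsilon)=\Theta(m^3/\varepsilon^2)$ throughout $0\le q\le m/L^3$, with no logarithmic loss.

Sections 3 and 4 prove the lower bound. Sections 5 and 6 prove the upper bound.

## 3 A Fisher information budget with persistent memory

This section uses only one property of the unknown state. All instruments here have finitely many outcomes, a restriction that Section 4 removes. For a transcript law $P_\theta$, write

$$\mathcal I(\theta)=\mathbb E_\theta\big[\nabla\log P_\theta\,(\nabla\log P_\theta)^T\big].$$

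**Proposition 2.** *Let $\sigma_\theta$, $\theta\in\mathbb R^p$, be a smooth family of full-rank states on $m$ qubits. Suppose that, for some $\kappa>0$ and all $\theta,v,w\in\mathbb R^p$,*

$$\left\|\sigma_{\theta+v+w}^{-1/2}\,\sigma_{\theta+v}\,\sigma_\theta^{-1}\,\sigma_{\theta+w}\,\sigma_{\theta+v+w}^{-1/2}\right\|\le e^{\kappa(|v|^2+|w|^2)}. \tag{3}$$

*Then every $q$-qubit protocol with $N$ copies and finitely many outcomes satisfies, at every $\theta$,*

$$\operatorname{Tr}\mathcal I(\theta)\lesssim\kappa N\min\{p,\;m+q\log^3(2N)\}.$$

By rescaling the parameter, we assume $\kappa=1$ in the proof.

### 3.1 A capacity for likelihoods

A protocol with $T$ copies induces a POVM, so $P_\theta(y)=\operatorname{Tr}(M_y\sigma_\theta^{\otimes T})$. We omit transcripts with $M_y=0$. In this section, a *measure* is a nonnegative, finitely supported measure on $\mathbb R^p$.

For $M\ge0$, $\omega>0$ and Hermitian $X$, the Cauchy–Schwarz inequality gives

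$$(\operatorname{Tr}MX)^2\le\operatorname{Tr}(M\omega)\operatorname{Tr}(MX\omega^{-1}X).$$

Take $M=M_y$, $\omega=\sigma_\theta^{\otimes T}$ and $X=\int\sigma_{\theta+v}^{\otimes T}\,d\mu(v)$. Expand the last trace and use the $T$th tensor power of (3), together with

$$|\operatorname{Tr}(M\omega'^{1/2}E\,\omega'^{1/2})|\le\|E\|\operatorname{Tr}(M\omega')\qquad(\omega'\ge0).$$

This yields

$$\left(\int P_{\theta+v}(y)\,d\mu(v)\right)^2\le P_\theta(y)\iint P_{\theta+v+w}(y)\,e^{T(|v|^2+|w|^2)}\,d\mu(v)\,d\mu(w). \tag{4}$$

For a point mass, (4) bounds the second differences of $\log P_\theta(y)$ from below. Hence

$$\nabla^2\log P_\theta(y)\ge-2TI. \tag{5}$$

Since $\mathcal I=-\mathbb E\nabla^2\log P_\theta$, we obtain $\operatorname{Tr}\mathcal I\le2Tp$. This is the first bound in Proposition 2.

For $V\ge0$ and $\lambda>0$, let $\mathcal M(V,\lambda)$ consist of the measures satisfying

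$$\int e^{V|v|^2+\langle\alpha,v\rangle}\,d\mu(v)\le e^{|\alpha|^2/(4\lambda)}\qquad\text{for all }\alpha\in\mathbb R^p. \tag{6}$$

For a bounded function $f\ge0$, put $[f]_{V,\lambda}=\sup_{\mu\in\mathcal M(V,\lambda)}\int f\,d\mu$. Define

$$\Phi_T(V,\lambda)=\sup\sum_y\big[\,v\mapsto P_{\theta+v}(y)\,\big]_{V,\lambda},$$

where the supremum is over all $\theta$ and all $q$-qubit protocols with $T$ copies. The capacity is $\log_2\Phi_T$.

Setting $\alpha=0$ in (6) shows that each measure has mass at most one. Therefore

$$\Phi_T(V,\lambda)\le\sum_y\operatorname{Tr}M_y=2^{mT}. \tag{7}$$

The capacity also controls Fisher information. Let $s_y=\nabla\log P_\theta(y)$ and $W=V+\lambda+T$. Each measure $e^{-(V+\lambda)|v|^2}\delta_v$ satisfies (6). By (5),

$$e^{-(V+\lambda)|v|^2}P_{\theta+v}(y)\ge P_\theta(y)\,e^{\langle s_y,v\rangle-W|v|^2}.$$

Choose $v=s_y/(2W)$, sum over $y$, and apply Jensen's inequality. The result is

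$$\operatorname{Tr}\mathcal I(\theta)\le4(V+\lambda+T)\log\Phi_T(V,\lambda). \tag{8}$$

### 3.2 Cutting the memory

**Lemma 3.** *For all $T\ge1$, $V\ge0$ and $\lambda>0$,*

$$\Phi_{2T}(2V,\lambda)\le2^q\,\Phi_T(V,\lambda)^2.$$

*Proof.* We first give a dual description of $[f]=[f]_{V,\lambda}$. Put

$$k_\alpha(v)=\exp\left(V|v|^2+\langle\alpha,v\rangle-\frac{|\alpha|^2}{4\lambda}\right).$$

For every finite set $E\subset\mathbb R^p$, there are finitely many points $\alpha_j$ and weights $\nu_j\ge0$ with

$$f\le\sum_j\nu_jk_{\alpha_j}\ \text{ on }E,\qquad\sum_j\nu_j\le[f]. \tag{9}$$

Indeed, the restrictions $k_\alpha|_E$ tend to zero as $|\alpha|\to\infty$. Together with zero, they have a compact convex hull $\mathcal C$. If (9) fails, then $f|_E$ lies outside the closed convex set $[f]\mathcal C-\mathbb R_+^E$. A separating functional is a nonzero measure $\mu$ on $E$ such that

$$\int f\,d\mu>[f]\sup_\alpha\int k_\alpha\,d\mu.$$

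Scale $\mu$ so that the supremum is one. Then $\mu\in\mathcal M(V,\lambda)$, contradicting the definition of $[f]$.

Next, let $\mu\in\mathcal M(2V,\lambda)$ and $v_\alpha=\alpha/(2(V+\lambda))$. Since $\alpha-2Vv_\alpha=2\lambda v_\alpha$, condition (6) gives, for every $\beta$,

$$\begin{aligned}
\log\int e^{V|v-v_\alpha|^2+\langle\beta,v-v_\alpha\rangle}k_\alpha(v)\,d\mu(v)
&\le V|v_\alpha|^2-\langle\beta,v_\alpha\rangle+\frac{|\beta+2\lambda v_\alpha|^2-|\alpha|^2}{4\lambda}\\
&=\frac{|\beta|^2}{4\lambda}+\frac{|\alpha|^2}{4(V+\lambda)}-\frac{|\alpha|^2}{4\lambda}
\le\frac{|\beta|^2}{4\lambda}.
\end{aligned} \tag{10}$$

Thus $k_\alpha\mu$, translated by $-v_\alpha$, belongs to $\mathcal M(V,\lambda)$. The translation does not depend on $\mu$.

Now split a transcript into halves $y$ and $z$. Given $y$, the state of the register is at most the identity, which is $2^q$ times the maximally mixed state. Consequently, for every $\theta$,

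$$P_\theta(y,z)\le2^qP_\theta(y)P^y_\theta(z),$$

where $P^y$ is the law of the continuation after $y$ when started with a maximally mixed register. Each such continuation is a $q$-qubit protocol with $T$ copies.

Fix $\theta$ and measures $\mu_{yz}\in\mathcal M(2V,\lambda)$. Apply (9) to each function $v\mapsto P_{\theta+v}(y)$ on the union of their supports. We obtain

$$\sum_{y,z}\int P_{\theta+v}(y,z)\,d\mu_{yz}\le2^q\sum_{y,j}\nu_{yj}\sum_z\int P^y_{\theta+v}(z)\,k_{\alpha_{yj}}(v)\,d\mu_{yz}.$$

By (10), the inner sum is at most $\Phi_T(V,\lambda)$, using the base point $\theta+v_{\alpha_{yj}}$. By (9), the weights $\nu_{yj}$ also sum to at most $\Phi_T(V,\lambda)$. $\square$

### 3.3 Square roots and increasing scales

Iterating Lemma 3 alone would charge for the memory at every step. The next lemma prevents that accumulation.

**Lemma 4.** *If $V^2\le T(2\lambda+V)$, then*

$$\Phi_T(V+2T,\,2\lambda+V)^2\le\Phi_T(V,\lambda).$$

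*Proof.* Put $\lambda'=2\lambda+V$ and $\eta=V/\lambda'$. Given $\mu\in\mathcal M(V+2T,\lambda')$, let $\tilde\mu=e^{T|v|^2}\mu$, which lies in $\mathcal M(V+T,\lambda')$. Apply (6) first in $w$ and then in $v$:

$$\begin{aligned}
\iint e^{V|v+w|^2+\langle\alpha,v+w\rangle}\,d\tilde\mu(w)\,d\tilde\mu(v)
&\le\int e^{V|v|^2+\langle\alpha,v\rangle+|\alpha+2Vv|^2/(4\lambda')}\,d\tilde\mu(v)\\
&=e^{|\alpha|^2/(4\lambda')}\int e^{(V+V^2/\lambda')|v|^2+(1+\eta)\langle\alpha,v\rangle}\,d\tilde\mu(v)\\
&\le\exp\left(\frac{1+(1+\eta)^2}{4\lambda'}|\alpha|^2\right).
\end{aligned}$$

The last step uses $V^2/\lambda'\le T$. We have $\lambda=(1-\eta)\lambda'/2$ and

$$(1-\eta)\big(1+(1+\eta)^2\big)=2-\eta^2-\eta^3\le2.$$

Hence the convolution $\tilde\mu*\tilde\mu$ belongs to $\mathcal M(V,\lambda)$. By (4),

$$[P_{\theta+\cdot}(y)]_{V+2T,\lambda'}\le\sqrt{P_\theta(y)\,[P_{\theta+\cdot}(y)]_{V,\lambda}}.$$

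Sum over $y$ and apply the Cauchy–Schwarz inequality. $\square$

*Proof of Proposition 2.* By adding unused copies, at the cost of a factor of two, assume $N=2^h$. Let $j$ be the least nonnegative integer with $2^j\ge2(j+h)^2$. Then $2^j\lesssim(1+h)^2$.

Begin with one copy. Set $V_i=2i$ and $\lambda_i=2^{i+2}-2i-2$. These satisfy $\lambda_{i+1}=2\lambda_i+V_i$ and $V_i^2\le\lambda_{i+1}$. Starting from (7), apply Lemma 4 a total of $j$ times to obtain

$$\log_2\Phi_1(2j,\lambda_j)\le m2^{-j},\qquad2^{j+1}\le\lambda_j\le2^{j+2}.$$

Put $\ell_0=\lambda_j$ and $\ell_{i+1}=\ell_i+2(j+i)$. We claim that, for $0\le i\le h$ and $T=2^i$,

$$\log_2\Phi_T\big(2T(j+i),\,T\ell_i\big)\le m2^{-j}+\frac{qi}{2}. \tag{11}$$

The case $i=0$ was just proved. Given (11) for some $i<h$, Lemma 3 gives

$$\log_2\Phi_{2T}\big(4T(j+i),\,T\ell_i\big)\le2m2^{-j}+q(i+1).$$

Lemma 4 applies to these parameters because $4(j+i)^2\le2^{j+1}\le\ell_i$. Its conclusion is (11) for $i+1$.

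At $i=h$, we have $2(j+h)\le2^j$ and $\ell_h\le2^{j+2}+2h(j+h)\le5\cdot2^j$. Equation (8) now yields

$$\operatorname{Tr}\mathcal I(\theta)\le28(\log2)\,N\,(m+2^{j-1}qh)\lesssim N\big(m+q\log^3(2N)\big).\qquad\square$$

## 4 From the information budget to a copy bound

Condition (3) must hold on the entire parameter space, because the proof translates and convolves measures. A bounded parametrization of number-conserving states provides this.

Let $\theta$ range over Hermitian $m\times m$ matrices, with $|\theta|=\|\theta\|_F$ and $p=m^2$. For a matrix $A$, write $\Lambda(A)=\bigoplus_k\wedge^kA$ for its action on Fock space. This map is multiplicative, and $\operatorname{Tr}\Lambda(A)=\det(I+A)$. Since $\|\wedge^kA\|$ is the product of the $k$ largest singular values,

$$|\det A|\le\|\Lambda(A)\|\le e^{\|A-I\|_1}. \tag{12}$$

Define

$$A_\theta=I+\tfrac12\sin\theta,\qquad\sigma_\theta=\frac{\Lambda(A_\theta)}{\det(I+A_\theta)}.$$

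In the eigenmodes of $\theta$, this state has independent occupations. It is therefore Gaussian, and it has full rank.

**Lemma 5.** *The family $\sigma_\theta$ satisfies (3) with $\kappa=2$. Moreover, there is a universal $r_0>0$ such that*

$$\|\sigma_\theta-\sigma_{\theta'}\|_1\ge\tfrac18|\theta-\theta'|\qquad\text{whenever }|\theta|,|\theta'|\le r_0. \tag{13}$$

*Proof.* Write $A_{st}=A_{\theta+sv+tw}$. Duhamel's formula for $e^{\pm i\theta}$ gives

$$\|A_{10}-A_{00}\|_F\le\tfrac12|v|,\qquad\|A_{01}-A_{00}\|_F\le\tfrac12|w|.$$

The mixed derivative of each exponential is a sum of two integrals over a triangle of area $1/2$. Each integrand is a product of $v$, $w$ and unitaries, so its trace norm is at most $|v||w|$. Thus

$$\|A_{11}-A_{10}-A_{01}+A_{00}\|_1\le\tfrac12|v||w|.$$

For either $B_{st}=A_{st}$ or $B_{st}=I+A_{st}$, put $H_B=B_{10}B_{00}^{-1}B_{01}$. The identity

$$H_B-B_{11}=(B_{10}-B_{00})B_{00}^{-1}(B_{01}-B_{00})-(B_{11}-B_{10}-B_{01}+B_{00})$$

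and the bound $\|B_{00}^{-1}\|\le2$ give $\|H_B-B_{11}\|_1\le|v||w|$. The operator in (3) equals

$$\det\big(H_{I+A}^{-1}(I+A_{11})\big)\;\Lambda\big(A_{11}^{-1/2}H_AA_{11}^{-1/2}\big).$$

We have $\|H_{I+A}^{-1}\|\le10/9$ and $\|A_{11}^{-1}\|\le2$. Both matrix arguments are therefore within $2|v||w|$ of the identity in trace norm. By (12), the operator has norm at most $e^{4|v||w|}\le e^{2(|v|^2+|w|^2)}$.

For (13), take distinct $\theta,\theta'$ of norm at most a small $r$. Put

$$G_\theta=(A_\theta+I)^{-1}(A_\theta-I)=(4I+\sin\theta)^{-1}\sin\theta,\qquad\Delta=G_\theta-G_{\theta'}.$$

Expand in powers of $\theta$ and use $\|\theta^k-\theta'^k\|_F\le kr^{k-1}|\theta-\theta'|$. This gives $\|\Delta\|_F=(1/4+O(r))|\theta-\theta'|$. Every $G$ on the segment from $G_{\theta'}$ to $G_\theta$ also has $\|G\|_F=O(r)$. The constants are independent of $m$.

Let $W=\Delta/\|\Delta\|_F$, and let $U=(I+iW)(I-iW)^{-1}$, a unitary. Then

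$$\operatorname{Tr}\big(\sigma_\theta\Lambda(U)\big)=\frac{\det(I+iG_\theta W)}{\det(I-iW)}.$$

Along the segment, $\|GW\|_1=O(r)$, so the derivative of the numerator is

$$i\det(I+iGW)\operatorname{Tr}\big[(I+iGW)^{-1}\Delta W\big]=i\|\Delta\|_F\,(1+O(r)).$$

The denominator has modulus at most $e^{1/2}<2$. Integrating the derivative and using $\|\Lambda(U)\|=1$ proves (13) for sufficiently small $r_0$. $\square$

*Proof of the lower bound in Theorem 1.* We follow the reduction in [4, Section 6]. Set $r=360\varepsilon$, and choose $\varepsilon_0\le1$ so that $r\le r_0$. In orthonormal coordinates, restrict $\theta$ to the cube $[-r/m,r/m]^p$. This cube lies in the ball of radius $r$.

Choose finitely many points of the cube whose states form an $\varepsilon$-net in trace norm. Given a learner with $N$ copies, replace its output by the nearest state in this net. On success, that state is within $3\varepsilon$ of $\sigma_\theta$. By (13), its parameter is within $24\varepsilon$ of $\theta$.

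Run this procedure 99 times, resetting the register between runs. Select a result within $48\varepsilon$ of a majority of the results, or the first result if none exists. By Hoeffding's inequality, the selected $\hat\theta$ is within $72\varepsilon=r/5$ of $\theta$ with probability at least $0.99$. Hence

$$\mathbb E_\theta|\hat\theta-\theta|^2\le(r/5)^2+0.01(2r)^2=0.08\,r^2. \tag{14}$$

This protocol has finitely many final outputs $o$, and we may also assume that its instruments have finitely many outcomes. To see this, write its first instrument as $\mathcal E_y\,d\pi(y)$, with completely positive maps $\mathcal E_y$ and a probability measure $\pi$. Let $(M_o^y)_o$ be the POVM of the continuation on the register and the remaining copies. The tuple

$$\Big(\mathcal E_y,\ \big((\mathcal E_y^\dagger\otimes\mathrm{id})(M_o^y)\big)_o\Big)$$

is an integrable finite-dimensional random vector. Its mean is a convex combination of finitely many of its values. That combination defines a finite instrument with the same final POVM. Repeat the argument on each retained continuation.

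Give the coordinates independent priors of density $(m/r)\cos^2(\pi m\theta_j/(2r))$. The multivariate van Trees inequality [16] states that

$$\mathbb E|\hat\theta-\theta|^2\ge\frac{p^2}{\mathbb E\operatorname{Tr}\mathcal I(\theta)+\pi^2p^2/r^2}.$$

With (14), it gives $\mathbb E\operatorname{Tr}\mathcal I\ge2p^2/r^2$. Proposition 2 and Lemma 5 therefore imply

$$\frac{m^4}{\varepsilon^2}\lesssim N\min\{m^2,\;m+q\log^3(198N)\}.$$

If $N\le m^3/\varepsilon^2$, then $\log(198N)\lesssim L$, and the lower bound in (2) follows. If $N>m^3/\varepsilon^2$, it holds immediately. $\square$

## 5 Occupation-weighted estimation with pointers

We next estimate the one-particle matrix $C$ of an arbitrary state. Suppose that a diagonal matrix $D$ and a number $0<u\le1$ are known, with

$$C\le D,\qquad uI\le D\le3I. \tag{15}$$

For $t\ge u$, define the relative norm

$$\|X\|_{D,t}=\big\|(D+tI)^{-1/2}X(D+tI)^{-1/2}\big\|.$$

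### 5.1 One block of modes

Consider $s$ modes. Write $\mathsf N(H)=\sum_{ij}H_{ji}a_i^\dagger a_j$ and $a(y)=\sum_jy_ja_j$. For Hermitian $H$, the anticommutation relations give

$$\mathsf N(yy^\dagger)=a(y)^\dagger a(y),\qquad\|a(y)\|=|y|,\qquad e^{-i\mathsf N(H)}a(y)e^{i\mathsf N(H)}=a(e^{iH}y).$$

We first use ideal continuous pointers. Their joint position is a Hermitian $s\times s$ matrix $\Xi$, and their normalized wave function is

$$\phi(\Xi)\propto\exp\left(-\tfrac n2\operatorname{Tr}D\Xi^2\right).$$

For each of $n$ copies in turn, apply $e^{i\mathsf N(\Xi)}$, controlled on the pointers, and discard the copy. Finally measure the momentum $Z=-i\nabla_\Xi$, defined using the Frobenius inner product. Return $\hat C=Z/n$.

**Lemma 6.** *Under (15), the error $X=\hat C-C$ satisfies, for $t\ge u$ and $0\le\zeta\le1/100$,*

$$\mathbb E\,e^{nt\zeta\|X\|_{D,t}}\le e^{15s+145nt\zeta^2},\qquad\|\mathbb EX\|_{D,t}\le\frac{288s}{n\sqrt{ut}}. \tag{16}$$

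*Proof.* Let $\mathbb E_\Xi$ denote expectation under $|\phi|^2$. Fix a $1/4$-net of the unit sphere of $\mathbb C^s$ with at most $81^s$ points.

The matrix $\sqrt{2n}\,D^{1/2}\Xi$ is a standard Gaussian vector in a real subspace of the complex matrices. For unit $z,z'$, the variable $\operatorname{Re}z^\dagger D^{1/2}\Xi z'$ is thus a centered Gaussian of variance at most $1/(2n)$. The operator norm of $D^{1/2}\Xi$ is at most twice the maximum of these variables over the net. Therefore

$$\mathbb E_\Xi\,e^{n\|D^{1/2}\Xi\|^2/16}\le81^{2s}\sqrt{4/3}\le e^{9s}. \tag{17}$$

Let $\psi$ purify one input. Including the discarded systems, the final wave function is $\phi(\Xi)(e^{i\mathsf N(\Xi)}\psi)^{\otimes n}$. It is entire and has Gaussian decay when its imaginary argument is bounded. A contour shift by $-iH$ and Plancherel's identity give, for Hermitian $H$,

$$\mathbb E\,e^{2\operatorname{Tr}HZ}=e^{n\operatorname{Tr}DH^2}\;\mathbb E_\Xi\big\|e^{i\mathsf N(\Xi)+\mathsf N(H)}\psi\big\|^{2n}. \tag{18}$$

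Fix a unit vector $z$. Set $y=(D+tI)^{-1/2}z$ and $H=\zeta t\,yy^\dagger$, now allowing $|\zeta|\le1/100$. Then

$$|y|^2\le1/t,\qquad y^\dagger Cy\le y^\dagger Dy\le1,\qquad\operatorname{Tr}DH^2\le t\zeta^2.$$

Define

$$y_r=e^{ir\Xi}y,\qquad O_r=a(y_r)^\dagger a(y_r),\qquad o=\int_0^1y_r^\dagger Cy_r\,dr.$$

In the interaction picture, the vector in (18) has the same norm as $\psi_1$, where $\dot\psi_r=\zeta tO_r\psi_r$ and $\psi_0=\psi$. Since $0\le O_r\le I/t$, we have $\int_0^1\|O_r\psi\|\,dr\le\sqrt{o/t}$. The terms $\chi_k$ of the Dyson series for $\psi_1$ consequently satisfy $\langle\psi,\chi_1\rangle=\zeta to$ and

$$\|\chi_k\|\le|\zeta|^k\sqrt{to}\quad(k\ge1),\qquad|\langle\psi,\chi_k\rangle|\le|\zeta|^k\,to\quad(k\ge2).$$

Summing the series gives

$$\big|\,\|\psi_1\|^2-1-2\zeta to\,\big|\le8\zeta^2to. \tag{19}$$

Put $\gamma=\|D^{1/2}\Xi\|/\sqrt t$. For $0\le r\le1$, the matrix $e^{ir\Xi}-I$ is $\Xi$ times a contraction. Hence $|C^{1/2}(y_r-y)|\le\gamma$, and

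$$|o-y^\dagger Cy|\le2\gamma+\gamma^2,\qquad o\le2+2\gamma^2.$$

Combining these estimates with (18) and (19), we find

$$\begin{aligned}
\mathbb E\,e^{2nt\zeta\,y^\dagger Xy}
&\le\mathbb E_\Xi\exp\Big(nt\big[17\zeta^2+4|\zeta|\gamma+(2|\zeta|+16\zeta^2)\gamma^2\big]\Big)\\
&\le e^{145nt\zeta^2}\,\mathbb E_\Xi\,e^{nt\gamma^2/16}\le e^{145nt\zeta^2+9s}.
\end{aligned}$$

Here we used $4|\zeta|\gamma\le128\zeta^2+\gamma^2/32$ and $2|\zeta|+16\zeta^2\le1/32$. The norm $\|X\|_{D,t}$ is at most twice the maximum of $|y^\dagger Xy|$ over $z$ in the net. Summing over the net and both signs of $\zeta$ proves the first bound in (16).

For the second, differentiate (18) at $\zeta=0$ using (19). This shows that $\mathbb E\,y^\dagger\hat Cy=\mathbb E_\Xi\,o$. The symmetry $\Xi\mapsto-\Xi$ then gives

$$\mathbb E\,y^\dagger Xy=\mathbb E_\Xi\int_0^1\Big(2\operatorname{Re}y^\dagger C(\cos r\Xi-I)y+|C^{1/2}(y_r-y)|^2\Big)\,dr.$$

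The matrix $\cos r\Xi-I$ is $\Xi^2/2$ times a contraction, and $\|\Xi\|\le\|D^{1/2}\Xi\|/\sqrt u$. Since $t\ge u$, each term of the integrand has modulus at most $\|D^{1/2}\Xi\|^2/\sqrt{ut}$. Finally, (17) and Jensen's inequality give $\mathbb E_\Xi\|D^{1/2}\Xi\|^2\le144s/n$. $\square$

### 5.2 Finite pointers

**Lemma 7.** *There is a protocol with $n$ copies and a register of dimension at most $(9n)^{s^2}$ whose output law, under (15), is within total variation distance $2e^{15s-nu/580}$ of the law of $\hat C$.*

*Proof.* Use as orthonormal coordinates the diagonal entries and $\sqrt2$ times the real and imaginary parts of the upper entries. We make two approximations.

First, restrict $\phi$ to $\|\Xi\|\le1$ and renormalize it. By (17), the removed probability is at most $e^{9s-nu/16}$. The output law changes by at most the square root of this quantity. All position coordinates now lie in $[-\sqrt2,\sqrt2]$.

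Second, report each coordinate of $Z$ modulo $16n$, in $[-8n,8n)$. For the ideal pointers, (16) with $t=1$ and $\zeta=1/290$ shows that $\|X\|_{D,1}\le1$ except with probability $e^{15s-n/580}$. On that event $\|Z\|\le5n$, so the reduction changes nothing. The two approximations together have the stated error.

The modified measurement has an exact finite-dimensional implementation. Let $\delta=\pi/(8n)$, and write each position as an offset in $[0,\delta)$ plus an integer multiple of $\delta$. The interactions preserve the offsets. So do the translations $e^{i\delta Z_j}$, whose joint measurement gives $Z$ modulo $16n$. We may therefore draw the offsets classically and prepare the corresponding conditional wave function.

For fixed offsets, each coordinate has at most $2\sqrt2/\delta+1\le9n$ occupied positions. The interactions preserve their span, and the final measurement compresses to a POVM on it. $\square$

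### 5.3 Assembling the blocks

Now consider $k$ modes satisfying (15), and let $1\le b\le k$. Partition the modes into $\ell=\lceil k/b\rceil$ sets of size at most $b$. For every unordered pair of sets $\{A,B\}$, including $A=B$, run the ideal measurement on $A\cup B$ with $n$ fresh copies and the corresponding submatrix of $D$. Keep its entries in $A\times B$ and $B\times A$. These entries form a Hermitian estimate $\hat C$, using at most $\ell^2n$ copies. Each run involves at most $2b$ modes, and successive runs can reuse the same register.

**Lemma 8.** *Under (15), if $nu\ge10^4k\log(2k)$, then for every $t\ge u$,*

$$\mathbb E\|\hat C-C\|_{D,t}^2\lesssim\frac{k\log^2(2k)}{nt}.$$

*Proof.* Let $Y_g$ be the retained error from run $g$, padded with zeros and multiplied on both sides by $(D+tI)^{-1/2}$. These matrices are independent. Retaining the off-diagonal blocks of a two-block matrix does not increase its norm, so (16) applies to each $Y_g$ with $s\le2b$.

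Put $M=\max_g\|Y_g\|$ and $h=b\log(2k)$. Use (16) with $\zeta=\sqrt{h/(nt)}$ and sum over at most $k^2$ runs. This gives $\mathbb E\,e^{\sqrt{nth}\,M}\le e^{O(h)}$, and hence

$$\mathbb EM^2\lesssim\frac{b\log(2k)}{nt}.$$

Each $Y_g^2$ is block diagonal, and each set of modes occurs in $\ell$ runs. Thus $\|\sum_gY_g^2\|\le\ell M^2$.

For fixed Hermitian matrices and independent uniform signs $\epsilon_g$, Tropp's inequality [17, Theorem 4.1] states that

$$\Pr\Big(\Big\|\sum_g\epsilon_gY_g\Big\|\ge x\Big)\le2k\exp\left(-\frac{x^2}{2\|\sum_gY_g^2\|}\right).$$

Symmetrizing and integrating this tail bound yields

$$\mathbb E\Big\|\sum_g(Y_g-\mathbb EY_g)\Big\|^2\lesssim\ell\log(2k)\,\mathbb EM^2\lesssim\frac{k\log^2(2k)}{nt}.$$

The mean $\sum_g\mathbb EY_g$ has $\ell\times\ell$ blocks, each of norm $O(b/(n\sqrt{ut}))$ by (16). Its squared norm is $O(k^2/(n^2ut))$, which is $O(k/(nt))$ because $nu\ge k$. $\square$

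## 6 Decreasing scales and the complete protocol

We use two facts from [1]. Write $R^{(u)}=(R+uI)/(1+2u)$. First, [1, Eq. (15)] gives, for every physical $R$,

$$\|\rho_R-\rho_{R^{(u)}}\|_1\le2mu. \tag{20}$$

Second, for a physical $R_0=\operatorname{diag}(r_1,\dots,r_{2m})$ with $0<r_i<1$, define

$$\mathcal F_{R_0}(X)=\sum_{i,j}\frac{|X_{ij}|^2}{r_i(1-r_j)+(1-r_i)r_j},\qquad\mathcal K=\{U\text{ physical}:\tfrac12R_0\le U\le2R_0\}.$$

The block form (1) implies the corresponding comparisons between $I-U$ and $I-R_0$. Thus [1, Lemma 4] gives

$$\|\rho_U-\rho_{U'}\|_1\le2\sqrt{\mathcal F_{R_0}(U-U')}\qquad(U,U'\in\mathcal K). \tag{21}$$

*Proof of the upper bound in Theorem 1.* We allow any parity-even input with covariance $R$, and take $\rho_R$ as the target. Let $\tau$ be the power of $1/2$ with $\varepsilon/(16m)<\tau\le\varepsilon/(8m)$. For a sufficiently large universal constant $K$, set

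$$n=\left\lceil\frac{Km^2L^3}{\varepsilon^2}\right\rceil,\qquad b=\min\left\{m,\ \left\lfloor\sqrt{\frac{q}{4\log_2(9n)}}\right\rfloor\right\}.$$

If $q\le m$ or $b=0$, then $m+q\lesssim mL$. In this case, use [1, Theorem 1 and Corollary 5]. That protocol learns $\rho_R$ from $O(m^3L/\varepsilon^2)$ copies of any even input without memory, which is within (2).

Otherwise, the register holds the finite pointers for $2b$ modes. We analyze ideal pointers first and replace them at the end.

**One stage.** The protocol visits $u=1,\frac12,\dots,\tau$ and maintains a physical estimate $\hat R$. Put $R_0=\hat R^{(u)}$. Call the estimate *accurate at scale $u$* if

$$\tfrac12R_0\le R^{(u)}\le2R_0. \tag{22}$$

The initial estimate $I/2$ is accurate at scale one.

Choose canonical modes in which $R_0=\operatorname{diag}(C_0,I-C_0)$, with $C_0=\operatorname{diag}(p_i)$ and $u/3\le p_i\le1/2$. If (22) holds, then $D=6C_0$ satisfies (15). Apply Lemma 8 to estimate $C$. Its sample condition holds because $nu\ge KmL^3/16$.

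To estimate $F$, append to each further copy a fresh maximally mixed system of $m$ modes, with operator vector $x'$. The operators $(x_j+ix'_j)/\sqrt2$ are the annihilators of $2m$ modes. Their one-particle matrix is $R/2+I/4$. Apply Lemma 8 to these modes, with weight matrix $I$ and both scales equal to one. Double the upper right block of the result and take its antisymmetric part.

Let $X_C$ and $X_F$ be the two errors, and put $\beta=mL^2/n$. We have

$$\mathbb E\|X_C\|_{D,t}^2\lesssim\beta/t\quad(t\ge u),\qquad\mathbb E\|X_F\|^2\lesssim\beta.$$

Form $R_{\rm raw}$ from the estimates according to (1), and let $X=R_{\rm raw}-R$. We claim that

$$\mathbb E\big\|R_0^{-1/2}XR_0^{-1/2}\big\|^2\lesssim\beta/u,\qquad\mathbb E\,\mathcal F_{R_0}(X)\lesssim mL\beta. \tag{23}$$

For the first bound, use $D+uI\le9C_0$ and $I-C_0\ge I/2$. The upper left, off-diagonal and lower right blocks of $R_0^{-1/2}XR_0^{-1/2}$ have norms at most

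$$9\|X_C\|_{D,u},\qquad\sqrt{6/u}\,\|X_F\|,\qquad8\|X_C\|_{D,1},$$

respectively.

For the second bound, the denominators in $\mathcal F_{R_0}$ are at least $1/4$ on the off-diagonal blocks and at least $(p_i+p_j)/2$ on the diagonal blocks. For each $i,j$, some $t\in\{u,2u,4u,\dots,1\}$ lies between $\max(p_i,p_j)$ and three times that number. For this $t$,

$$\frac1{p_i+p_j}\lesssim\frac{t}{(6p_i+t)(6p_j+t)}.$$

The squared Frobenius norm of an $m\times m$ matrix is at most $m$ times its squared operator norm. It follows that

$$\mathcal F_{R_0}(X)\lesssim m\|X_F\|^2+m\sum_tt\,\|X_C\|_{D,t}^2.$$

There are $O(L)$ values of $t$, which proves (23).

**Updating the estimate.** At a scale $u>\tau$, choose a physical $\hat R'$ minimizing

$$\big\|R_0^{-1/2}(\hat R'-R_{\rm raw})R_0^{-1/2}\big\|,$$

with ties resolved by least Frobenius norm. Suppose that $\|R_0^{-1/2}XR_0^{-1/2}\|\le1/16$. Since $R$ is a candidate, the triangle inequality and (22) give

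$$\pm(\hat R'-R)\le\tfrac18R_0\le\tfrac14(R+uI)\le\tfrac12\left(R+\tfrac u2I\right).$$

Thus $\hat R'$ is accurate at scale $u/2$. By (23), each update from an accurate estimate fails with probability $O(\beta/u)$. The sum of these probabilities is $O(\beta/\tau)=O(1/K)$.

**The last stage.** At scale $\tau$, project $R_{\rm raw}^{(\tau)}$ onto the convex set $\mathcal K$ in the Hilbert norm $\mathcal F_{R_0}^{1/2}$. Output the result $\tilde R$. If (22) holds, then $R^{(\tau)}\in\mathcal K$, so projection does not increase the distance to $R^{(\tau)}$. Equations (20) and (21) give

$$\|\rho_{\tilde R}-\rho_R\|_1\le2\sqrt{\mathcal F_{R_0}(X)}+\varepsilon/4.$$

By (23) and Markov's inequality, this exceeds $\varepsilon$ with probability $O(mL\beta/\varepsilon^2)=O(1/K)$.

**Memory and copies.** There are $O(Lm^2/b^2)$ runs. Replace each by the finite protocol of Lemma 7, and couple the two experiments until an estimate first becomes inaccurate. The additional failure probability is at most

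$$O(Lm^2)\exp\left(30m-\frac{n\tau}{580}\right).$$

Since $n\tau\ge KmL^3/16$, a sufficiently large $K$ makes the total failure probability less than $1/3$.

On every history, accurate or not, the register has dimension at most $(9n)^{4b^2}\le2^q$. Finally, $m^2/b^2\lesssim1+Lm^2/q$. The copy count is therefore

$$O\left(\frac{nLm^2}{b^2}\right)\lesssim L^5\,\frac{m^2}{\varepsilon^2}\left(1+\frac{m^2}{q}\right),$$

which proves (2) because $q>m$. $\square$

## 7 Arbitrary inputs and block measurements

For a parity-even state $\rho$ with covariance $R$, write $\mathcal G(\rho)=\rho_R$. The extension in [1, Corollary 5] obeys the same tradeoff.

**Corollary 9.** *For $0<\varepsilon\le\varepsilon_0$, both bounds in (2) hold for the task of learning $\mathcal G(\rho)$ to trace-norm error $\varepsilon$, with probability at least $2/3$, from an arbitrary parity-even input $\rho$ using a $q$-qubit protocol.*

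*Proof.* Section 6 proves the upper bound for this task. The lower bound follows by restricting to Gaussian inputs, for which $\mathcal G(\rho)=\rho$. $\square$

Theorem 1 also distinguishes two uses of a register with $km$ qubits, where $1\le k\le m$. Suppose it only buffers whole copies for joint measurements and is emptied after each block. For large $m$ and small $\varepsilon$, learning all Gaussian states then requires $\Omega(m^3/(\sqrt k\,\varepsilon^2))$ copies [5, Theorem 5.5]. When the same register holds pointers, $\tilde O(m^3/(k\varepsilon^2))$ copies suffice. By Theorem 1, no use of the register improves this rate by more than logarithmic factors.

## 8 Scope and implementation

The lower bound allows arbitrary instruments, noiseless storage and unlimited classical computation. Its hard states conserve particle number and lie near the maximally mixed state. It does not apply to pure states alone, and it assumes that the learner receives copies without access to their preparation circuit.

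The upper bound counts the qubits retained between copies. The current copy and temporary ancillas are not charged. Pointer preparation, controlled Gaussian rotations and the classical convex optimizations are treated as exact, and we do not prove a gate bound or tolerance to memory noise.

The two sides of (2) differ by a factor of at most $O(L^8)$, and the optimal logarithmic dependence is left open. Since $L$ depends on $\varepsilon$, the theorem does not fix the polynomial dependence on $m$ at exponentially small error. For error at least inverse polynomial in $m$ and at most $\varepsilon_0$, it determines the copy complexity at every memory size up to powers of $\log m$.

## Contributions

The arguments and text were produced by an AI model. They have not been externally refereed or formally verified.
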